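\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE A Short Proof of Coherence in Tightly-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly coupled linear systems tend to respond as one, even when their dynamics differ. For scalar rational nodes coupled through a symmetric Laplacian, Min, Pates and Mallada proved that the network transfer matrix approaches a rank-one matrix, given by the harmonic mean of the nodes, as the algebraic connectivity grows. The convergence is uniform on any compact set where this mean has no pole, the coupling gain stays away from zero, and no two nodes share a zero. We give a short proof of this theorem, which also recovers their non-asymptotic bound with the same constants. It rests on two one-line identities for the projection used in deflation methods. It involves no change of basis and no block inversion, and one estimate serves both at the zeros of the nodes and away from them. We then confirm their conjecture on shared zeros: near such a zero, if it is not a pole of the coupling, the error has a pole in every sufficiently well connected network. Their concentration theorem for random nodes follows as well, under its boundedness and Lipschitz hypotheses.
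\end{abstract}

\section{Introduction}
Agreement among interacting agents is a central theme in the control of networks, from consensus protocols~\cite{OM} to vehicle formations~\cite{BJMP} and power grids~\cite{PM}. One form of agreement is \emph{coherence}, in which all nodes react to a disturbance in nearly the same way. For identical or proportional nodes it can be studied one Laplacian mode at a time~\cite{BJMP,PM}. For general nodes the modes do not separate.

Min, Pates and Mallada~\cite{MPM}, building on~\cite{MM19}, treated the general case in the frequency domain. They showed that high connectivity drives the transfer matrix towards a rank-one matrix built from the harmonic mean of the nodes. Their proof has two parts. Away from the zeros of the nodes, they pass to an eigenbasis of the Laplacian, invert a block matrix, and estimate the blocks. That estimate degenerates near a zero. There they use a second block decomposition, an eigenvalue bound for grounded Laplacians, the Woodbury identity and three further estimates, and they patch the regions together.

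In this paper, a single short estimate replaces both parts. Our contributions are the following.
\begin{itemize}
\item We prove the strongest convergence theorem on compact sets in~\cite{MPM}, which allows zeros that belong to one node only. The whole argument consists of the facts \eqref{eq:facts}--\eqref{eq:gap}, Lemma~\ref{lem:key}, and the one-paragraph proof of Theorem~\ref{thm:main}.
\item We read off the non-asymptotic bound of~\cite{MPM}, with its constants and its threshold. This bound does not involve the network size, so the large-network results follow under their original hypotheses.
\item As by-products, we answer two questions left open in~\cite{MPM}. At a fixed frequency as in the main theorem, high effective connectivity is necessary for a small error. Near a zero shared by two nodes that is not a pole of the coupling, uniform convergence always fails.
\end{itemize}

Later work has kept the original bound. The follow-up paper~\cite{MPM25} restates it and confines its convergence theorems to regions without zeros. A rank-$k$ version appears in~\cite{MM22}, and~\cite{SG} applies the bound to stability certificates. In operator theory, Koke~\cite{Koke} obtains large-coupling limits for a fixed pair of operators from resolvent identities and Neumann series. Those limits do not address the uniformity near zeros needed here.

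The algebra we use is not new. Identities \eqref{eq:id1}--\eqref{eq:id2} are those of the deflation method for linear systems, due to Nicolaides~\cite{Nic} and developed by Frank and Vuik~\cite{FV}, with the all-ones vector as the deflation vector. Related product formulas for the error of a projected model are derived by block inversion in~\cite{LZ}. What we add is the observation that these identities give the coherence bound at once, in terms of matrices that stay finite at an unshared zero.

Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:point} and~\ref{sec:unif} contain the point-wise and the uniform results. Section~\ref{sec:large} treats large networks, Section~\ref{sec:app} gives an application, and Section~\ref{sec:concl} concludes.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $e_i$ for the $i$th unit vector. $A^T$ is the transpose without conjugation, so $\|A^T\|=\|A\|$, and $A^*$ is the conjugate transpose. Rational functions are evaluated on $\C\cup\{\infty\}$ by taking limits. A rational matrix is \emph{finite} at a point if no entry has a pole there; otherwise its norm there is $+\infty$. We often omit the argument $s$.

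\section{Problem Setup}\label{sec:setup}
The network has $n\ge2$ nodes with scalar transfer functions $g_i(s)$. They are coupled through a scalar transfer function $f(s)$ and a graph Laplacian $L$. With $G=\mathrm{diag}\{g_i\}$ and $D=G^{-1}$, the transfer matrix from inputs to outputs is
\begin{equation}\label{eq:T}
T=(I+GfL)^{-1}G=(D+fL)^{-1}.
\end{equation}
The \emph{coherent dynamics} and the associated rank-one matrix are
\begin{equation}\label{eq:C}
\bar g=\Big(\frac1n\sum_{i=1}^n g_i^{-1}\Big)^{-1},\qquad C=\frac1n\,\bar g\,\one\one^T .
\end{equation}

\begin{asmp}
The functions $f$ and $g_i$ are rational, and none of $f$, $g_i$, $\sum_i g_i^{-1}$ vanishes identically. The matrix $L$ is real, symmetric and positive semidefinite, with $L\one=0$ and second smallest eigenvalue $\lambda_2(L)>0$.
\end{asmp}

For \eqref{eq:T} to make sense, $\det(D+fL)$ must not vanish identically. The proof of Lemma~\ref{lem:key} shows that this is automatic under the hypothesis of that lemma, and hence for all large $\lambda_2(L)$. Elsewhere we assume it.

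We study the error $E=T-C$. Following~\cite{MPM}, the \emph{effective algebraic connectivity} and the \emph{nodal multiplicity} at $s$ are
\[
\mu(s)=|f(s)|\lambda_2(L),\qquad \N(s)=\#\{i:g_i(s)=0\}.
\]

\subsection{Motivating Example: Identical Nodes}\label{ssec:hom}
If every $g_i$ equals $g$, diagonalizing $L$ gives
\[
\|E\|=\max_{i\ge2}\frac{1}{|g^{-1}+f\lambda_i(L)|}\le\frac{1}{\mu-|g^{-1}|}
\]
whenever $\mu>|g^{-1}|$. The coupling has gain at least $\mu$ on $\one^\perp$, and it only has to dominate the nodes on that subspace. This works because $D$ leaves the span of $\one$ invariant. For general nodes we will replace $D$ by a matrix $K$ that annihilates $\one$, and then argue in the same way.

\subsection{The Goal of This Work}
Our target is the following statement~\cite[Theorem~6]{MPM}. Let $S\subset\C$ be a compact set on which $\bar g$ has no pole, $\N\le1$, and $|f|$ is bounded above and away from zero. Then
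\[
\lim_{\lambda_2(L)\to\infty}\ \sup_{s\in S}\Big\|T(s)-\frac1n\bar g(s)\one\one^T\Big\|=0 .
\]
We prove it in Theorem~\ref{thm:main}, with a rate and without the upper bound on $|f|$. We also reprove the point-wise and concentration results that accompany it. The time-domain and passivity results of~\cite{MPM}, and its normalized limit at poles of $\bar g$, are not revisited.

\subsection{Preliminaries}
Define two rational matrices, neither of which depends on $L$ or $f$:
\begin{equation}\label{eq:PiK}
\Pi=I-CD,\qquad K=D\Pi=D-DCD .
\end{equation}
By \eqref{eq:C} we have $CD\one=\one$. Since $C$, $D$, $K$ and $L$ are symmetric and $L\one=0$, it follows that
\begin{equation}\label{eq:facts}
\begin{gathered}
CL=0,\qquad \Pi^T=I-DC,\\
\Pi\one=0,\qquad K\one=0,\qquad \one^TK=0 .
\end{gathered}
\end{equation}
We also use the defining property of $\lambda_2(L)$: for $z\in\C^n$,
\begin{equation}\label{eq:gap}
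\one^Tz=0\ \Longrightarrow\ \|Lz\|\ge\lambda_2(L)\|z\| .
\end{equation}

The matrix $\Pi$ subtracts from a vector its mean with weights $g_i^{-1}$. In circuit terms, $K$ is the Kron reduction~\cite{DB} of a star with branch admittances $g_i^{-1}$. Neither interpretation is needed in the proofs.

\section{Point-wise Coherence}\label{sec:point}
The following lemma is the only estimate needed for the main theorem.

\begin{lem}\label{lem:key}
At every point of $\C\cup\{\infty\}$ where $\Pi$ and $K$ are finite and $\mu>\|K\|$,
\begin{equation}\label{eq:key}
\|E\|\le\frac{\|\Pi\|^2}{\mu-\|K\|}.
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $D$, $C$ and $f$ are finite at the point. Take any $y\in\C^n$, and put $u=(D+fL)y$ and $z=y-\frac1n\one\one^Ty$. Since $CL=0$, we have $Cu=CDy$. Since $\Pi$, $K$ and $L$ all annihilate $\one$,
\begin{align}
y-Cu&=\Pi y=\Pi z,\label{eq:id1}\\
\Pi^Tu&=u-DCDy=(K+fL)z.\label{eq:id2}
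\end{align}
By \eqref{eq:gap} and \eqref{eq:id2}, $(\mu-\|K\|)\|z\|\le\|\Pi\|\|u\|$. Then \eqref{eq:id1} gives
\[
\|y-Cu\|\le\frac{\|\Pi\|^2}{\mu-\|K\|}\,\|u\| .
\]
In particular, $u=0$ forces $y=0$. So $D+fL$ is invertible, $y=Tu$, and \eqref{eq:key} follows.

Only finitely many points have been left out. If the hypothesis holds at one of them, it holds nearby by continuity, and \eqref{eq:key} passes to the limit.
\end{proof}

\subsection{Convergence at Generic Points}
Crude bounds on $\Pi$ and $K$ already give the non-asymptotic estimate~\cite[Lemma~4]{MPM}.

\begin{thm}\label{thm:point}
Suppose that $|\bar g(s_0)|\le M_1$ and $|g_i^{-1}(s_0)|\le M_2$ for all $i$. If $|f(s_0)|\lambda_2(L)>M_2+M_1M_2^2$, then
\begin{equation}\label{eq:point}
\|E(s_0)\|\le\frac{(M_1M_2+1)^2}{|f(s_0)|\lambda_2(L)-M_2-M_1M_2^2}.
\end{equation}
\end{thm}

\begin{proof}
At $s_0$ we have $\|C\|\le M_1$ and $\|D\|\le M_2$. Hence $\|\Pi\|\le1+M_1M_2$ and $\|K\|\le M_2+M_1M_2^2$. Apply Lemma~\ref{lem:key}.
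\end{proof}

Thus, if $\bar g(s_0)$ is finite, $\N(s_0)=0$ and $f(s_0)\ne0$, then $E(s_0)\to0$ as $\lambda_2(L)\to\infty$. If in addition $s_0$ is a pole of $f$, the right side of \eqref{eq:point} is zero, so $E(s)\to0$ as $s\to s_0$ for each fixed $L$. These are Theorems~1 and~4 of~\cite{MPM}, read as in Remark~\ref{rem:cancel} below.

Whether a large $\mu$ is also necessary is asked in~\cite[Section~III]{MPM}. For fixed nodes and a fixed point, it is.

\begin{prop}\label{prop:lower}
At every point where $\Pi$ and $K$ are finite, $\|E\|\ge1/(\mu+\|K\|)$.
\end{prop}

\begin{proof}
By taking limits, we may assume that $D$, $C$, $f$ and $T$ are finite. Let $z\perp\one$ be a unit eigenvector of $L$ for $\lambda_2(L)$, and put $y=\Pi z$. Since $y-z$ is a multiple of $\one$, we have $\|y\|\ge1$ and
\[
u:=(D+fL)y=Kz+f\lambda_2(L)z .
\]
Now $\one^Tu=0$, so $Cu=0$ and $Eu=y$. Hence $1\le\|E\|(\|K\|+\mu)$.
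\end{proof}

For identical nodes, $\|\Pi\|=1$ and $\|K\|=|g^{-1}|$. Section~\ref{ssec:hom} then shows that \eqref{eq:key} is an equality when $fg$ is a negative number, and that the lower bound is an equality when $fg$ is a positive number.

\subsection{Behavior at Poles and Zeros of $\bar g(s)$}
The next statement is not used for the main theorem. We include it to complete the point-wise picture, and prove it in the Appendix.

\begin{prop}\label{prop:pz}
Let $s_0\in\C$ be neither a zero nor a pole of $f$. Let $M$ be the largest of the numbers $|g_i^{-1}(s_0)|$ with $g_i(s_0)\ne0$, or $0$ if there are none.
\begin{enumerate}
\item If $s_0$ is a pole of $\bar g$ and $\N(s_0)=0$, then $\|T(s_0)\|\ge\mu(s_0)/M^2$, with the convention $1/0=\infty$.
\item If $\N(s_0)\ge1$ and $\mu(s_0)>nM$, then $\|T(s_0)\|\le n/(\mu(s_0)-nM)$.
\end{enumerate}
\end{prop}

Every zero of $\bar g$ has $\N\ge1$. Letting $\lambda_2(L)\to\infty$ therefore gives Theorems~2 and~3 of~\cite{MPM}.

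\begin{rem}\label{rem:cancel}
The proofs of Theorems~1, 2 and~5 in~\cite{MPM} take every zero of a node to be a zero of $\bar g$. Cancellation can prevent this, so these theorems must be read with the hypothesis $\N=0$. For example, let $f=1$, $g_1=s/(s+1)$ and $g_2=s/(s-1)$. Then $\bar g\equiv1$, while $T(0)=0$ for every $L$. With $g_2=s/(s^2-s-1)$ instead, $\bar g=2/s$ and again $T(0)=0$. Theorem~6 of~\cite{MPM} is unaffected, because such cancellation requires $\N\ge2$.
\end{rem}

\section{Uniform Coherence}\label{sec:unif}
At a zero of a node, $D$ has a pole and \eqref{eq:point} is useless. Lemma~\ref{lem:key}, however, involves only $\Pi$ and $K$.

\subsection{Uniform Convergence Without Shared Zeros}

\begin{thm}[Main theorem]\label{thm:main}
Let $S\subset\C\cup\{\infty\}$ be compact. Suppose that $S$ contains no pole of $\bar g$, that $\N\le1$ on $S$, and that $F=\inf_S|f|>0$. Then $a=\sup_S\|\Pi\|$ and $b=\sup_S\|K\|$ are finite and independent of $L$. Whenever $F\lambda_2(L)>b$,
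\[
\sup_{s\in S}\Big\|T(s)-\frac1n\bar g(s)\one\one^T\Big\|\le\frac{a^2}{F\lambda_2(L)-b}.
\]
In particular, the left side tends to $0$ as $\lambda_2(L)\to\infty$.
\end{thm}

\begin{proof}
Fix a point of $S$. There $C$ is finite, and so are all diagonal entries of $D$ except possibly one, say the first. Hence columns $2,\dots,n$ of $\Pi=I-CD$ are finite, and so is the first, because $\Pi\one=0$. Hence rows $2,\dots,n$ of $K=D\Pi$ are finite, and so is the first, because $\one^TK=0$. Thus $\Pi$ and $K$ are continuous on the compact set $S$, and therefore bounded. Apply Lemma~\ref{lem:key}.
\end{proof}

This contains Theorem~6 of~\cite{MPM}, together with the special cases used there to prove it (Theorem~5 and Lemma~5).

\subsection{Failure Around Shared Zeros}
In~\cite[Theorem~7]{MPM}, uniform convergence is disproved when $f=1$ and all nodes have a common simple real zero. Failure is conjectured there for every shared zero. The standing assumptions of~\cite{MPM} prevent such a zero from being a pole of $f$, so the next theorem proves the conjecture.

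\begin{thm}\label{thm:fail}
Let $s_0\in\C$ satisfy $\N(s_0)\ge2$ and not be a pole of $f$. For every neighborhood $U$ of $s_0$ there is a $\lambda$ such that $E$ has a pole in $U$ whenever $\lambda_2(L)\ge\lambda$. In particular, $\sup_U\|E\|=\infty$ for all such $L$.
\end{thm}

\begin{proof}
Choose a closed disc $\Delta\subset U$, centered at $s_0$, that contains no pole of $f$ and whose boundary $\Gamma$ avoids the zeros of $f$, the zeros of the $g_i$, and the poles of $\bar g$. Then $D$ is bounded on $\Gamma$. By Theorem~\ref{thm:main}, there is a $\lambda$ such that $\max_\Gamma\|DE\|<1$ whenever $\lambda_2(L)\ge\lambda$. Fix such an $L$, and suppose that $E$ has no pole in $\Delta$.

Say $g_1(s_0)=g_2(s_0)=0$, and let $x=e_1-e_2$. Since $Cx=0$, we have $y:=Ex=Tx$. From $T(D+fL)=I$ and $TL=EL$ we obtain
\[
y=(I-fEL)Gx .
\]
As $Gx$ vanishes at $s_0$, so does $y$. Therefore $DEx=Dy=x-fLy$ is holomorphic on $\Delta$ and equals $x$ at the center. Its norm on $\Gamma$ is less than $\|x\|$, which contradicts the mean value property.
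\end{proof}

\subsection{Uniform Convergence on the Right-Half Plane}
The closed right-half plane together with $\infty$ is compact, and $\N(\infty)$ counts the strictly proper nodes. Suppose that on this set $\bar g$ is bounded, $|f|$ is bounded away from zero, and $\N\le1$. Theorem~\ref{thm:main} then gives $\|E\|_{\mathcal H_\infty}=O(1/\lambda_2(L))$. This is~\cite[Theorem~8]{MPM}, whose proof also uses the lower bound on $|f|$, now with one strictly proper node allowed.

\section{Coherence and Dynamics Concentration in Large-scale Networks}\label{sec:large}
Consider nodes $g_1,g_2,\dots$ and Laplacians $L_n$ of order $n$ with $\lambda_2(L_n)\to\infty$. Let $T_n$ and $\bar g_n$ be given by \eqref{eq:T} and \eqref{eq:C} for the first $n$ nodes. Fix $S\subset\C$ with $F=\inf_S|f|>0$. The two results below are Theorems~11 and~12 of~\cite{MPM}.

\subsection{Deterministic Nodes}

\begin{thm}\label{thm:large}
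If $|\bar g_n|\le M_1$ and $|g_i^{-1}|\le M_2$ on $S$ for all $n$ and $i$, then $\sup_S\|T_n-\frac1n\bar g_n\one\one^T\|\to0$.
\end{thm}

\begin{proof}
Use \eqref{eq:point} with $|f|\ge F$. The bound depends on $n$ only through $\lambda_2(L_n)$.
\end{proof}

\subsection{Random Nodes}
Now let $g_i(s)=g(s,w_i)$, where $w_1,w_2,\dots$ are independent copies of a random coefficient vector $w$. Put $\hat g(s)=(\mathbb E\,g^{-1}(s,w))^{-1}$.

\begin{thm}\label{thm:random}
Let $S$ be compact. Suppose there are constants $M_1,M_2,\ell$ such that, for every realization, the bounds of Theorem~\ref{thm:large} hold and $g^{-1}(\cdot,w)$ is $\ell$-Lipschitz on $S$. Then
\[
\sup_{s\in S}\Big\|T_n(s)-\frac1n\hat g(s)\one\one^T\Big\|\to0
\]
almost surely, and hence in probability.
\end{thm}

\begin{proof}
The functions $h_n=\frac1n\sum_{i\le n}g_i^{-1}$ and $h=\mathbb E\,g^{-1}(\cdot,w)$ are $\ell$-Lipschitz on $S$. By the strong law of large numbers, almost surely $h_n\to h$ at every point of a fixed countable dense subset of $S$. For each $\delta>0$ this subset contains a finite $\delta$-net of $S$, so $\limsup_n\sup_S|h_n-h|\le2\ell\delta$. Thus $h_n\to h$ uniformly on $S$.

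Since $|h_n|\ge1/M_1$, also $|h|\ge1/M_1$. Therefore $|\bar g_n-\hat g|\le M_1^2|h_n-h|\to0$ uniformly. Combine this with Theorem~\ref{thm:large} and $\|\frac1n\one\one^T\|=1$.
\end{proof}

\section{Application: Synchronous Generator Networks}\label{sec:app}
The swing model has $f=1/s$ and $g_i=1/(m_is+d_i)$, with $m_i,d_i>0$. The nodes have no finite zeros, and the only pole of $\bar g$ is negative. Theorem~\ref{thm:main} thus applies to any band $S=\{j\omega:|\omega|\le\eta\}$, even though the band contains the pole of $f$. Let $a$ and $b$ be the constants for this band. If $\lambda_2(L)>b\eta$, then Lemma~\ref{lem:key} and Proposition~\ref{prop:lower} give, for $|\omega|\le\eta$,
\[
\frac{|\omega|}{\lambda_2(L)+b|\omega|}\le\|E(j\omega)\|\le\frac{a^2|\omega|}{\lambda_2(L)-b|\omega|}.
\]
So at low frequencies the error of the aggregate model $C$ is exactly of order $|\omega|/\lambda_2(L)$.

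\section{Conclusions}\label{sec:concl}
Subtracting the weighted mean of the outputs turns the network equation into one on $\one^\perp$, where the Laplacian is bounded below. The coherence bound then follows from the triangle inequality. Where $\bar g$ is finite, the matrices in that bound remain finite at a zero of a single node, so such zeros need no separate treatment. Theorem~\ref{thm:fail} shows that the restriction to unshared zeros cannot be dropped.

\appendix[Proof of Proposition~\ref{prop:pz}]
All quantities are evaluated at $s_0$ unless stated otherwise.

1) Here $\|D\|=M$ and $\one^TD\one=0$. So there is a $z\perp\one$ with $fLz=-D\one$, and $\|z\|\le M\sqrt n/\mu$ by \eqref{eq:gap}. The vector $y=\one+z$ satisfies $\|y\|\ge\sqrt n$ and $(D+fL)y=Dz$. If $T$ is finite, then $y=TDz$, and so $\sqrt n\le\|T\|M^2\sqrt n/\mu$. If $T$ is not finite, there is nothing to prove.

2) This is the grounded Laplacian argument of~\cite{MPM}, written with a quadratic form. Let $J=\{i:g_i(s_0)=0\}$. Let $A(s)$ be diagonal, with entries $g_i(s)$ for $i\in J$ and $1$ otherwise. As rational matrices, $T=(AD+fAL)^{-1}A$, and both $A$ and $AD$ are finite at $s_0$. At $s_0$, the equation $(AD+fAL)y=Au$ reads
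\[
y_i=0\ \ (i\in J),\qquad g_i^{-1}y_i+f(Ly)_i=u_i\ \ (i\notin J).
\]
Multiplying the second group by $\overline{y_i}$ and summing gives
\[
|f|\,y^*Ly\le M\|y\|^2+\|y\|\|u\| .
\]
Since $y$ has a zero entry, $|\one^Ty|^2\le(n-1)\|y\|^2$. Hence
\[
y^*Ly\ge\lambda_2(L)\Big(\|y\|^2-\frac{|\one^Ty|^2}{n}\Big)\ge\frac{\lambda_2(L)}{n}\|y\|^2 .
\]
Thus $(\mu/n-M)\|y\|\le\|u\|$. Taking $u=0$ shows that $AD+fAL$ is invertible at $s_0$. So $y=Tu$, and the bound follows.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Automat. Contr.}, vol.~49, no.~9, pp.~1520--1533, 2004.
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automat. Contr.}, vol.~57, no.~9, pp.~2235--2249, 2012.
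\bibitem{PM} F. Paganini and E. Mallada, ``Global analysis of synchronization performance for power systems: Bridging the theory-practice gap,'' \emph{IEEE Trans. Automat. Contr.}, vol.~65, no.~7, pp.~3007--3022, 2020.
\bibitem{MPM} H. Min, R. Pates, and E. Mallada, ``Coherence and concentration in tightly-connected networks,'' arXiv:2101.00981, 2021.
\bibitem{MM19} H. Min and E. Mallada, ``Dynamics concentration of large-scale tightly-connected networks,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp.~758--763.
\bibitem{MPM25} H. Min, R. Pates, and E. Mallada, ``A frequency domain analysis of slow coherency in networked systems,'' arXiv:2302.08438, 2023; journal version in \emph{Automatica}, vol.~174, 112184, 2025.
\bibitem{MM22} H. Min and E. Mallada, ``Learning coherent clusters in weakly-connected network systems,'' arXiv:2211.15301, 2022.
\bibitem{SG} D. Saba and D. Gro\ss, ``Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics,'' arXiv:2601.19000, 2026.
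\bibitem{Koke} C. Koke, ``Large coupling convergence beyond definiteness,'' arXiv:2601.18055, 2026.
\bibitem{Nic} R. A. Nicolaides, ``Deflation of conjugate gradients with applications to boundary value problems,'' \emph{SIAM J. Numer. Anal.}, vol.~24, pp.~355--365, 1987.
\bibitem{FV} J. Frank and C. Vuik, ``On the construction of deflation-based preconditioners,'' \emph{SIAM J. Sci. Comput.}, vol.~23, no.~2, pp.~442--462, 2001.
\bibitem{LZ} N. Leiter and D. Zelazo, ``Product form of projection-based model reduction and its application to multi-agent systems,'' arXiv:2112.15182.
\bibitem{DB} F. D\"orfler and F. Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~60, no.~1, pp.~150--163, 2013.
\end{thebibliography}

\end{document}
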